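\documentclass[12pt]{article}

\usepackage[english]{babel}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\renewcommand{\hat}{\widehat}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\NN}{\mathbb{N}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cI}{\mathcal{I}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Var}{Var}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\title{The sample complexity of testing convexity\\ of a discrete distribution}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine, up to constant factors, how many observations are needed to test convexity on $\NN$ of a probability mass function supported in $\{0,\dots,d-1\}$, against alternatives at total variation distance $\eps$. The result holds for fixed error probabilities and for all $d\ge16$ and $\eps\le1/64$. There are three regimes, going from $\sqrt d/\eps^2$ for moderate $\eps$ to $d/(\eps^2\log^3d)$ for small $\eps$. The optimal order is attained by one randomized test, which uses neither $d$ nor $\eps$ and respects its level for every sample size and every support. For monotonicity, we obtain the analogous result up to a factor $(\log\log d)^9$.
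\end{abstract}

\section{The testing problem}\label{sec: pb}

Convexity allows one to estimate a probability mass function (pmf) without a parametric model \citep{DHKR13}, and it underlies the estimator of the number of species of \cite{DHKR15}. To check this assumption, \cite{BDK18} proposed two tests based on the convex least-squares estimator, and proved that they are asymptotically calibrated at a fixed pmf with finite support. Other asymptotic tests are given by \cite{GH18} and \cite{BDN24}. The simulations of \cite{BDK18} include a small departure from convexity that the calibrated tests rarely detect with 5000 observations. This raises the question that we answer here: how many observations does the best possible test need?

Let $X_1,\dots,X_n$ be i.i.d.\ from a pmf $p$ on $\NN=\{0,1,\dots\}$. Let $\cM_2$ be the set of pmf's that are convex on $\NN$, that is, $p(j-1)-2p(j)+p(j+1)\ge0$ for all $j\ge1$. It is contained in the set $\cM_1$ of non-increasing pmf's, which we treat at the same time. For $k\in\{1,2\}$, we test
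$$H_0:\ p\in\cM_k\qquad\mbox{against}\qquad H_1:\ \dist(p,\cM_k):=\inf_{q\in\cM_k}\tfrac12\|p-q\|_1\ge\eps .$$
Fix $\alpha\in(0,1/4]$. We denote by $n_k(d,\eps)$ the smallest $n$ for which a test, possibly randomized, has both error probabilities at most $\alpha$ over all pmf's supported in $\{0,\dots,d-1\}$. The letters $c$ and $C$ denote positive constants that depend at most on $\alpha$ and may change from line to line, and $x\asymp y$ means $cy\le x\le Cy$. We set
\begin{equation}\label{eq: rate}
L=\log_2d,\qquad D(\delta)=\frac{\log(1+d\delta)}{\delta},\qquad \delta_k=(L^2\eps)^{1/k},
\end{equation}
and
$$N_k(d,\eps)=\frac1{\eps^2}\Big(\sqrt d+\frac{D(\delta_k)}{L^3}\Big).$$
Note that $D(\delta)\le d$, that $D(\delta)$ decreases with $\delta$, and that $\delta D(\delta)$ increases. Our main result is the following.

\begin{theorem}\label{theo: convex}
For all $d\ge16$ and $\eps\in(0,1/64]$, we have $n_2(d,\eps)\asymp N_2(d,\eps)$. That is,
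$$n_2(d,\eps)\asymp\begin{cases}
\dfrac{\sqrt d}{\eps^2}&\mbox{if }\ \eps\ge\dfrac1{dL^6},\\[3mm]
\dfrac{\log(1+dL\sqrt\eps)}{\eps^{5/2}L^4}&\mbox{if }\ \dfrac1{d^2L^2}\le\eps\le\dfrac1{dL^6},\\[3mm]
\dfrac{d}{\eps^2L^3}&\mbox{if }\ \eps\le\dfrac1{d^2L^2}.
\end{cases}$$
\end{theorem}

Thus convexity is as easy to test as uniformity down to $\eps\asymp1/(dL^6)$, and no further. Theorem \ref{theo: upper} below shows that the support need not be known. For monotonicity, our bounds leave a small gap in an intermediate range of $\eps$.

\begin{theorem}\label{theo: monotone}
For all $d\ge16$ and $\eps\in(0,1/64]$,
$$cN_1(d,\eps)\le n_1(d,\eps)\le C(\log L)^9N_1(d,\eps).$$
Moreover, $n_1(d,\eps)\asymp\sqrt d/\eps^2$ if $\eps\ge d^{-1/2}$, and $n_1(d,\eps)\asymp d/(\eps^2L^3)$ if $\eps\le1/(dL^2)$.
\end{theorem}

The sample complexity of monotonicity was first studied by \cite{BKR04}. \cite{ADK15} proved the upper bound $C(\sqrt d/\eps^2+L/\eps^4)$, which matches the lower bound $c\sqrt d/\eps^2$ derived from \cite{Pan08} when $\eps\ge L^{1/2}d^{-1/4}$. \cite{CDGR18} gave a test for several shapes, including convexity on a finite domain, that uses $\sqrt d/\eps^{7/2}$ observations up to logarithmic factors. To our knowledge, the published bounds do not give the right powers of $d$ and $\eps$ when $\eps$ is small. In Gaussian models, \cite{JN02} and \cite{BCG18} showed that testing membership in a convex cone can be nearly as hard as estimation. The second term of $N_k$ is an instance of this phenomenon. Their upper and lower bounds differ by logarithmic factors, whereas Theorem \ref{theo: convex} identifies these factors for our problem.

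We rely on the duality between polynomial approximation and moment matching, as developed by \cite{LNS99} and \cite{CL11}, and for discrete distributions by \cite{JVHW15} and \cite{WY19}. That method is designed for sums of functions of single coordinates, and the distance to $\cM_k$ is not such a sum. Section \ref{sec: contrasts} gives the inequality that overcomes this difficulty. The test is constructed in Section \ref{sec: test}, and the lower bound is stated in Section \ref{sec: lower}.

\section{Bounding the distance by local contrasts}\label{sec: contrasts}

Intervals are intervals of integers, $f(I)=\sum_{j\in I}f(j)$, and $x_\pm=\max(\pm x,0)$. A dyadic interval is a set $I(s,i)=[is,(i+1)s)$ with $s\in\{1,2,4,\dots\}$ and $i\in\NN$. Let $\cI$ be the set of those with $i\ge1$. For $I=I(s,i)\in\cI$, we write $I^\pm=I(s,i\pm1)$ and $I^*=I^-\cup I\cup I^+$, and we define the contrast
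$$\theta_I(f)=\begin{cases}f(I^-)-f(I)&\mbox{if }k=1,\\ f(I^-)-2f(I)+f(I^+)&\mbox{if }k=2.\end{cases}$$
Let $\cK_k$ be the cone of non-negative multiples of elements of $\cM_k$. All contrasts are non-negative on $\cK_k$. Contrasts of this kind are the basis of multiscale tests of shape \citep{DS01,BHL05}. We need the following quantitative converse.

\begin{theorem}\label{theo: contrasts}
Let $k\in\{1,2\}$. For every non-negative sequence $f$ with finite support,
$$\inf_{g\in\cK_k}\|f-g\|_1\le18\sum_{I\in\cI}\theta_I(f)_-.$$
\end{theorem}

The constant does not depend on the support. The proof splits a non-negative dual variable into non-negative pieces, one for each scale. Decompositions of this type also appear in multigrid methods for obstacle problems \citep{Tai03}.

\section{Testing the contrasts with Chebyshev polynomials}\label{sec: test}

The idea is as follows. Suppose that a contrast is known to lie in $[0,M]$ under $H_0$. A Chebyshev polynomial of degree $m$ can be bounded on this range and yet start to grow at $-M/m^2$. If $M$ is about $\sqrt L$ standard deviations, a degree of order $L$ is affordable. On average, one then detects violations of $L^{-3/2}$ standard deviations. At fine scales, the shape constraint itself supplies a much smaller range $M$.

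We first describe the test for a given $d=2^L$, with $L\ge4$ an integer, and for two independent samples whose sizes are Poisson with mean $\nu\ge\sqrt d$. We do not assume that $p$ is supported in $[0,d)$. Let $\tilde p(j)$ be the count of $j$ in the first sample divided by $\nu$, and let $Y_j$ be its count in the second sample.

Let $\cI(d)$ be the set of $I\in\cI$ contained in $[0,d)$. For $0\le h\le a\le L-1$, the \emph{layer} $(a,h)$ consists of the $2^h$ dyadic intervals of length $2^{a-h}$ contained in $B_a=[2^a,2^{a+1})$. The layers partition $\cI(d)$. We set $\Theta_I=\theta_I$ if $k=2$, and $\Theta_I=\theta_I+\theta_{I^+}$ if $k=1$. A sequence on $[0,2d)$ is called \emph{admissible} if it is non-negative, non-increasing and, when $k=2$, convex.

\medskip
\noindent\textbf{Step 1: a preliminary fit.} Let $\tau=2\{\log(32d/\alpha)/\nu\}^{1/2}$. Look for an admissible $q$ such that
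\begin{equation}\label{eq: fit}
\big|\sqrt{q(I)}-\sqrt{\tilde p(I)}\big|\le\tau/2\quad\mbox{for all dyadic }I\subset[0,2d).
\end{equation}
This is a linear feasibility problem. If it has no solution, reject $H_0$. Otherwise, fix a solution $q$.

\medskip
\noindent\textbf{Step 2: ranges.} For $1\le a\le L-1$, set $w_a=q(B_{a-1})+\tau^2$. Let $h_a$ be the largest $h\in\{1,\dots,a\}$ such that $2^{(2k+1)h}\tau^2\le w_a$, with $h_a=1$ if there is none. For a layer $(a,h)$ with $h\ge1$, we write
$$H=2^h,\qquad r=(h-h_a)_+,\qquad \sigma=\tau\big(w_a2^{-\min(h,h_a)}\big)^{1/2},\qquad U=H(k+1)^{-r}\sigma .$$
If $r=0$, we retain the intervals of the layer for which $\theta_I(q)\le20\sigma$, and set $M_I=40\sigma$. If $r\ge1$, we retain all intervals of the layer and set
$$M_I=(k+1)^{-r}\big(\Theta_{\bar I}(q)+20\sigma\big),$$
where $\bar I$ is the interval of the layer $(a,h_a)$ that contains $I$. Below, $\sum_I$ runs over the retained intervals of the layer under consideration.

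\medskip
\noindent\textbf{Step 3: statistics.} A hat denotes the unbiased estimator, based on $(Y_j)$, given by Lemma \ref{lem: unbiased}. Let $T_m$ be the Chebyshev polynomial of degree $m$, and $\psi_m(x)=m^{-2}T_m(1-2x)^2$. Let $C_0$ be a large constant depending only on $\alpha$.

For each layer with $h\ge1$ and $2^r\le L^4$, set $m=\lceil L/(80(r+1))\rceil$ and reject $H_0$ if
\begin{equation}\label{eq: testV}
V:=\sum_IM_I\,\hat{\psi_m(\theta_I/M_I)}>\frac1{m^2}\sum_IM_I+\frac{C_0d^{1/5}}{\sqrt\nu}.
\end{equation}
For each layer with $2^r>L^4$, set $\eta=(H/d)^{1/8}$ and reject $H_0$ if
\begin{equation}\label{eq: testWZ}
W:=\sum_I\hat{p(I^*)^2}>\frac{C_0}{H\eta^2}
\quad\mbox{or}\quad
Z:=\sum_I\frac{\hat{\theta_I^2}}{M_I}>C_0\Big(\frac{w_a}{H^k}+\frac{\sqrt H}{\nu U\eta^2}\Big).
\end{equation}
If no rejection has occurred, accept $H_0$. Weighted quadratic statistics such as $Z$ are familiar from closeness and tolerant testing \citep{CDVV14,CJKL22}.

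\medskip
Let $\kappa_2=1$ and $\kappa_1=(\log_2L)^3$.

\begin{theorem}\label{theo: poisson}
Let $k\in\{1,2\}$, $d=2^L\ge16$ and $\nu\ge\sqrt d$, and let $C_0$ be large enough. For every pmf $p$ on $\NN$, the following holds with probability at least $1-\alpha/2$. If $p\in\cM_k$, the test accepts. If the test accepts, then for all $\delta>0$,
$$\sum_{I\in\cI(d)}\theta_I(p)_-\le\frac{Cd^{1/4}}{\sqrt\nu}+C\min\bigg\{\sqrt{\frac d{\nu L^3}},\ \kappa_k\bigg(\sqrt{\frac{D(\delta)}{\nu L^3}}+\frac{\delta^k}{L^2}\bigg)\bigg\}.$$
\end{theorem}

We now return to $n$ observations and an unknown support. Let $\nu=\lfloor n/5\rfloor$. Let $\hat d$ be the smallest power of two that is at least 16 and exceeds $X_1,\dots,X_\nu$. Draw two independent Poisson variables with mean $\nu$. If their sum exceeds $4\nu$, or if $\nu^2<\hat d$, accept $H_0$. Otherwise, form two samples of these sizes from the unused observations, and run Steps 1 to 3 with $d=\hat d$. Define
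$$N_k^+(d,\eps)=\frac1{\eps^2}\Big(\sqrt d+\frac{\min\{d,\kappa_k^3D(\delta_k)\}}{L^3}\Big),$$
so that $N_2^+=N_2$.

\begin{theorem}\label{theo: upper}
Let $k\in\{1,2\}$. For every $n$ and every $p\in\cM_k$, with finite or infinite support, this test rejects with probability at most $\alpha$. Let $d\ge16$ and $\eps\in(0,1/64]$. If $p$ is supported in $[0,d)$, $\dist(p,\cM_k)\ge\eps$ and $n\ge CN_k^+(d,\eps)$, the test rejects with probability at least $1-\alpha$.
\end{theorem}

The constants in our proof are very large. The test is meant to identify the optimal order, and would need a finer calibration for use on data.

\section{Hiding violations among null distributions}\label{sec: lower}

\begin{theorem}\label{theo: lower}
For $k\in\{1,2\}$, $d\ge16$ and $\eps\in(0,1/64]$, we have $n_k(d,\eps)\ge cN_k(d,\eps)$.
\end{theorem}

For convexity, the term $\sqrt d/\eps^2$ comes from perturbing the triangular pmf, which is the least favorable case for the level in \cite{BDK18}. The second term comes from curved null distributions. We cut a strictly convex sequence into cells and move it, independently on each cell, towards its chord. Under $H_0$ it stops at or before the chord. Under $H_1$ it goes slightly beyond on a fixed proportion of the cells. The two laws of the displacement have the same moments up to an order proportional to $L$.

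\section{Proofs}

We write $\theta_s(i)=\theta_{I(s,i)}$. Expanding the contrasts gives, for $i\ge1$,
\begin{equation}\label{eq: refine}
\theta_{2s}(i)=\begin{cases}\theta_s(2i-1)+2\theta_s(2i)+\theta_s(2i+1)&\mbox{if }k=1,\\
\theta_s(2i-1)+3\theta_s(2i)+3\theta_s(2i+1)+\theta_s(2i+2)&\mbox{if }k=2.\end{cases}
\end{equation}

\subsection{Preparatory lemmas}

\begin{lemma}\label{lem: shape}
Let $q$ be admissible and $I\in\cI(d)$. Then $0\le\theta_I(q)\le\Theta_I(q)$, and $\Theta_J(q)\le\Theta_I(q)/(k+1)$ if $J$ is one of the two halves of $I$. If $I$ is in the layer $(a,h)$ with $h\ge1$, then each of $q(I^-)$, $q(I)$, $q(I^+)$ is at most $2^{1-h}q(B_{a-1})$, and the sum of $\Theta_I(q)$ over the whole layer is at most $8\cdot2^{-kh}q(B_{a-1})$.
\end{lemma}

\noindent\textbf{Proof:} By \eqref{eq: refine} and induction on $s$, all contrasts that involve only points of $[0,2d)$ are non-negative. The inequality for $J$ follows by dropping non-negative terms in \eqref{eq: refine}. For $k=1$, we use it in the form
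$$\theta_{2s}(i)+\theta_{2s}(i+1)\ge2\{\theta_s(2i)+\theta_s(2i+1)+\theta_s(2i+2)\}.$$

Next, let $H=2^h$ and $y(i)=q(I(2^{a-h},i))$. The layer corresponds to $H\le i<2H$, and $q(B_{a-1})=\sum_{j=1}^{H/2}y(H-j)$. As $y$ is non-increasing, $y(i)\le2q(B_{a-1})/H$ for $i\ge H-1$. The sum of the $\Theta_I(q)$ telescopes. For $k=1$, it is at most $y(H-1)+y(H)\le4q(B_{a-1})/H$. For $k=2$, it is at most $b=y(H-1)-y(H)$. Convexity gives $y(H-j)\ge jb$, whence $q(B_{a-1})\ge bH^2/8$. \hfill$\Box$

\begin{lemma}\label{lem: unbiased}
Let $Y_j$ be independent Poisson variables with means $\nu p(j)$. Let $\theta=\sum_jb_jp(j)$ and $v=\nu^{-1}\sum_jb_j^2p(j)$, where finitely many $b_j$ are non-zero. For every polynomial $\psi$, there is an unbiased estimator of $\psi(\theta)$ that depends only on the $Y_j$ with $b_j\ne0$ and has variance
$$\sum_{l\ge1}\frac{v^l}{l!}\,\psi^{(l)}(\theta)^2.$$
\end{lemma}

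\noindent\textbf{Proof:} Let $\Pi(z)=\prod_j(1+zb_j/\nu)^{Y_j}$, and take as estimator $\psi(\partial_z)\Pi(z)$ at $z=0$. The Poisson generating function gives $\EE\Pi(z)=e^{z\theta}$ and
$$\EE\,\Pi(z)\Pi(z')=e^{(z+z')\theta+zz'v}=\sum_{l\ge0}\frac{v^l}{l!}(z^le^{z\theta})(z'^le^{z'\theta}).$$
Since $\psi(\partial_z)(z^le^{z\theta})$ equals $\psi^{(l)}(\theta)$ at $z=0$, both claims follow. \hfill$\Box$

\begin{lemma}\label{lem: priors}
There is an absolute constant $c_0>0$ such that, for every integer $m\ge1$, there are probability measures $\pi_0$ on $[0,m^2]$ and $\pi_1$ on $[-1,m^2]$ that have the same first $m$ moments and satisfy $\pi_1(\{-1\})\ge c_0$.
\end{lemma}

\noindent\textbf{Proof:} Let $Q(x)=(x+1)\prod_{j=0}^m(x-j^2)$, and give each root $z$ of $Q$ the signed weight $b(z)=(m!)^2/Q'(z)$. By Lagrange interpolation, $\sum_zb(z)z^l=0$ for $0\le l\le m$. We have $|b(0)|=1$,
$$|b(j^2)|=\frac{2(m!)^2}{(j^2+1)(m-j)!(m+j)!}\le\frac2{j^2+1}\quad\mbox{for }1\le j\le m,$$
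and $|b(-1)|=\prod_{j=1}^m(1+j^{-2})^{-1}\in[e^{-2},1]$. So the positive and negative parts of $b$ have the same mass, which is bounded uniformly in $m$. Normalize them, and call $\pi_1$ the one that charges $-1$. \hfill$\Box$

\subsection{Proofs of the main results}

\noindent\textbf{Proof of Theorem \ref{theo: contrasts}:} By the Hahn--Banach theorem, the distance from $f$ to the convex cone $\cK_k$ is the supremum of $\langle\gamma,f\rangle$ over the sequences $\gamma$ with $\|\gamma\|_\infty\le1$ and $\langle\gamma,g\rangle\le0$ for all $g\in\cK_k$. Fix such a $\gamma$. For $t\in\mathbb Z$ and $j\in\NN$, let $\phi_t(j)=1_{\{j<t\}}$ if $k=1$ and $\phi_t(j)=(t-j)_+$ if $k=2$. Set $\lambda(t)=-\langle\gamma,\phi_t\rangle$. Then $\lambda\ge0$, $\lambda(t)=0$ for $t\le0$, and the differences of order $k$ of $\lambda$ are bounded by one. With all contrasts evaluated at $f$, we have $f=\sum_{t\ge1}\theta_1(t)\phi_t$, so that
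$$\langle\gamma,f\rangle=-\sum_{t\ge1}\lambda(t)\theta_1(t).$$

We will construct non-negative sequences $\lambda_s$, for $s=1,2,4,\dots$, with $\lambda_s(0)=0$. By \eqref{eq: refine}, we can write $\sum_{i\ge1}\lambda_{2s}(i)\theta_{2s}(i)=\sum_{j\ge1}R_s(j)\theta_s(j)$, where
\begin{align*}
R_s(2i)&=2\lambda_{2s}(i),&R_s(2i+1)&=\lambda_{2s}(i)+\lambda_{2s}(i+1)&&\mbox{if }k=1,\\
R_s(2i)&=3\lambda_{2s}(i)+\lambda_{2s}(i-1),&R_s(2i+1)&=3\lambda_{2s}(i)+\lambda_{2s}(i+1)&&\mbox{if }k=2.
\end{align*}
The sequences will satisfy
\begin{equation}\label{eq: pieces}
0\le\lambda-\lambda_1\le5,\qquad0\le\lambda_s-R_s\le13 .
\end{equation}
This suffices. Indeed, if $f$ is supported in $[0,s_0)$ with $s_0$ a power of two, then
$$\sum_t\lambda(t)\theta_1(t)=\sum_t(\lambda-\lambda_1)(t)\theta_1(t)+\sum_{s<s_0}\sum_j(\lambda_s-R_s)(j)\theta_s(j)+\sum_i\lambda_{s_0}(i)\theta_{s_0}(i).$$
The last sum is non-negative, so $\langle\gamma,f\rangle\le18\sum_{I\in\cI}\theta_I(f)_-$.

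For $k=1$, take $\lambda_s(i)=(\lambda(is)/s-1)_+$. Then $R_s(j)$ is an average of values $(\lambda(t)/s-2)_+$ with $|t-js|\le s$. With $z=\lambda(js)/s$, it therefore lies between $(z-3)_+$ and $(z-1)_+$. This proves \eqref{eq: pieces}.

For $k=2$, let $\beta$ be the density of the sum of three independent uniform variables on $[-1/2,1/2]$, and let $\Phi(x)=\sum_t\lambda(t)\beta(x-t-1/2)$ for $x\in\RR$. This function is non-negative and continuously differentiable, and it vanishes for $x\le0$. Between $t$ and $t+1$, $\Phi''$ equals the second difference of $\lambda$ at $t$, so $|\Phi''|\le1$. Also, $|\Phi(t+1/2)-\lambda(t)|\le1/8$. Take
$$\lambda_s(i)=\big(s^{-2}\Phi((i+1/2)s)-4\big)_+ .$$
Then $\lambda_s(0)=0$ because $\Phi(s/2)\le s^2/8$, and the first part of \eqref{eq: pieces} holds.

Fix $j\ge1$, and let $x=(j+1/2)s$ and $z=s^{-2}\Phi(x)$. We have
$$R_s(j)=\tfrac34(z_1-16)_++\tfrac14(z_2-16)_+,$$
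where $z_1=s^{-2}\Phi(x\pm s/2)$ and $z_2=s^{-2}\Phi(x\mp3s/2)$, the signs depending on the parity of $j$. Taylor's formula gives $|\frac34z_1+\frac14z_2-z|\le3/8$. Hence $R_s(j)\ge(z-17)_+\ge\lambda_s(j)-13$.

It remains to show that $R_s(j)\le\lambda_s(j)$ when $R_s(j)>0$. Since $0\le\Phi(y)+t\Phi'(y)+t^2/2$ for all real $y$ and $t$, we have $(\Phi')^2\le2\Phi$, an inequality used by \cite{Gla63}. Thus $\sqrt\Phi$ is Lipschitz with constant $1/\sqrt2$, and $|\sqrt{z_1}-\sqrt{z_2}|\le\sqrt2$. One of $z_1,z_2$ exceeds 16, so both exceed $(4-\sqrt2)^2>5$. Therefore
$$R_s(j)\le\tfrac34(z_1-5)+\tfrac14(z_2-5)\le z-4\le\lambda_s(j).$$
This completes the proof of \eqref{eq: pieces}. \hfill$\Box$

\bigskip
\noindent\textbf{Proof of Theorem \ref{theo: poisson}:} A Poisson variable $Y$ with mean $\mu$ satisfies $\PP(|\sqrt Y-\sqrt\mu|>x)\le2e^{-x^2}$, by Chernoff's bound. There are fewer than $4d$ dyadic intervals in $[0,2d)$. So, with probability at least $1-\alpha/4$, \eqref{eq: fit} holds with $p$ in place of $q$. We condition on a first sample for which this is the case. If $p\in\cM_k$, Step 1 does not reject. If Step 1 rejects, there is nothing more to prove. We may therefore assume that $q$ exists, and then
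\begin{equation}\label{eq: close}
\big|\sqrt{p(I)}-\sqrt{q(I)}\big|\le\tau\quad\mbox{for all dyadic }I\subset[0,2d).
\end{equation}
We have $L\le\nu\tau^2\le CL$. As $\nu\ge\sqrt d$, this gives $L\tau^2\le C$, whence $\sum_aw_a\le(1+\tau)^2+L\tau^2\le C$.

\medskip
\noindent\emph{Properties of the ranges.} Consider a layer with $h\ge1$. We have $2^{h_a}\tau^2\le2w_a$, so $\tau^2\le\sqrt2\,\sigma$. Let $I$ be in the layer and $J\in\{I^-,I,I^+\}$. By \eqref{eq: close} and Lemma \ref{lem: shape},
$$|p(J)-q(J)|\le2\tau\sqrt{q(J)}+\tau^2\le5\sigma,\qquad p(J)\le2q(J)+2\tau^2\le8\sigma^2/\tau^2 .$$
It follows that
\begin{equation}\label{eq: twenty}
|\theta_I(p)-\theta_I(q)|\le20\sigma,\qquad|\Theta_I(p)-\Theta_I(q)|\le20\sigma .
\end{equation}
In particular, $\theta_I(p)\ge0$ if $I$ is not retained.

Let $I$ be retained, write $\theta_I=\theta_I(p)$, and let $v_I\le4p(I^*)/\nu$ be the quantity $v$ of Lemma \ref{lem: unbiased} for this contrast. We have $20\sigma\le3^rM_I$, and $0\le\theta_I(q)\le M_I$ by Lemma \ref{lem: shape}. Hence
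\begin{equation}\label{eq: general}
|\theta_I|\le2\cdot3^rM_I,\qquad v_I\le96\sigma^2/L\le9^rM_I^2/L .
\end{equation}
Moreover,
\begin{equation}\label{eq: null}
0\le\theta_I\le M_I\quad\mbox{if }p\in\cM_k .
\end{equation}
For $r=0$, this follows from \eqref{eq: twenty}. For $r\ge1$, Lemma \ref{lem: shape} gives $\theta_I\le(k+1)^{-r}\Theta_{\bar I}(p)$, and we apply \eqref{eq: twenty} to $\bar I$, whose layer has the same $\sigma$.

Let $u_a=\tau(w_a2^{h_a})^{1/2}$. Then
\begin{equation}\label{eq: U}
U=2^{-(h_a-h)/2}u_a\ \mbox{ if }r=0,\qquad U=\Big(\frac2{k+1}\Big)^ru_a\ \mbox{ if }r\ge1 .
\end{equation}
If $r\ge1$, then $h_a<a$, so $w_a<2^{(2k+1)(h_a+1)}\tau^2$. This yields
\begin{equation}\label{eq: critical}
w_a2^{-kh_a}\le Cu_a .
\end{equation}
By the last assertion of Lemma \ref{lem: shape} and \eqref{eq: critical} when $r\ge1$, and directly when $r=0$,
\begin{equation}\label{eq: sumM}
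M_I\ge U/H,\qquad\sum_IM_I\le CU .
\end{equation}
Finally, a layer splits into three families in each of which the sets $I^*$ are disjoint. So the variance of $V$, $W$ or $Z$ is at most three times the sum of the variances of its terms.

\medskip
\noindent\emph{Layers with $2^r\le L^4$.} For complex $z$, we have $|T_m(z)|\le(2|z|+1)^m$. By \eqref{eq: general} and Cauchy's formula on a circle of radius one,
$$|\psi_m^{(l)}(\theta_I/M_I)|\le l!\,(15\cdot3^r)^{2m}.$$
Since $m\le L$, we also have $l!\,(v_I/M_I^2)^{l-1}\le(2\cdot9^r)^{2m}$ for $1\le l\le2m$. By Lemma \ref{lem: unbiased}, the term of $V$ indexed by $I$ has variance at most
$$v_I\cdot2m\,(2\cdot9^r)^{2m}(15\cdot3^r)^{4m}\le v_I\,2^{19m(r+1)}\le v_I\,d^{1/4}(2L^4)^{19}\le Cv_Id^{1/3}.$$
As $\sum_Iv_I\le12/\nu$, we get $\Var V\le Cd^{1/3}/\nu$. There are at most $L^2$ layers. For $C_0$ large, Chebyshev's inequality shows that, with probability at least $1-\alpha/8$,
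$$|V-\EE V|\le C_0d^{1/5}/\sqrt\nu\quad\mbox{in all these layers}.$$

We have $\psi_m\le m^{-2}$ on $[0,1]$. By \eqref{eq: null}, \eqref{eq: testV} then does not occur if $p\in\cM_k$. On the other hand, $\psi_m(x)\ge x_-$ on $\RR$, because $\psi_m\ge0$ and $T_m(1+y)\ge1+m^2y$ for $y\ge0$. Hence, if \eqref{eq: testV} does not occur,
\begin{equation}\label{eq: bound1}
\sum_I(\theta_I)_-\le\EE V\le\frac{C(r+1)^2U}{L^2}+\frac{Cd^{1/5}}{\sqrt\nu}.
\end{equation}

\medskip
\noindent\emph{Layers with $2^r>L^4$.} Let $\omega=\EE W=\sum_Ip(I^*)^2$ and $y=4H\sqrt\omega/(\nu U)$. By \eqref{eq: sumM}, $\sum_I(v_I/M_I)^2\le y^2$. Lemma \ref{lem: unbiased} with $\psi(x)=x^2$ gives
$$\Var W\le\frac{12\omega^{3/2}}\nu+\frac{6\omega}{\nu^2},\qquad\Var Z\le12y\,\EE Z+6y^2 .$$
The sum of $\eta$ over all layers is at most $\sum_{h}(L-h)2^{-(L-h)/8}\le C$. We apply Chebyshev's inequality with failure probability $c\eta$ in each layer, and then Young's inequality. With probability at least $1-\alpha/8$, in all these layers,
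\begin{equation}\label{eq: WZ}
|W-\omega|\le\frac\omega2+\frac C{\nu^2\eta^2},\qquad|Z-\EE Z|\le\frac{\EE Z}2+\frac{Cy}\eta ,
\end{equation}
where $C$ does not depend on $C_0$. Note that $\nu^2\ge d\ge H$ and $\eta\le1$.

If $p\in\cM_k$, Lemma \ref{lem: shape} gives $\omega\le36/H$. Together with \eqref{eq: null} and $p(B_{a-1})\le2w_a$, it also gives $\EE Z\le\sum_I\theta_I\le16w_aH^{-k}$. So neither event in \eqref{eq: testWZ} occurs if $C_0$ is large.

Conversely, let $p$ be arbitrary and suppose that neither event occurs. By \eqref{eq: WZ}, we obtain successively
$$\omega\le\frac C{H\eta^2},\qquad y\le\frac{C\sqrt H}{\nu U\eta},\qquad\EE Z\le C\Big(\frac{w_a}{H^k}+\frac{\sqrt H}{\nu U\eta^2}\Big).$$
We have $U\le u_a$ by \eqref{eq: U}, and $w_aH^{-k}\le C2^{-r}u_a$ by \eqref{eq: critical}. Also, $H^{1/4}/\eta=\eta d^{1/4}$. The Cauchy--Schwarz inequality and \eqref{eq: sumM} then give
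\begin{equation}\label{eq: bound2}
\sum_I|\theta_I|\le\Big(\EE Z\sum_IM_I\Big)^{1/2}\le C2^{-r/2}u_a+\frac{C\eta d^{1/4}}{\sqrt\nu}.
\end{equation}

\medskip
\noindent\emph{Summing over the layers.} The exceptional events have total probability at most $\alpha/2$, and the first assertion is proved. Suppose now that the test accepts. Each of the $L$ intervals with $h=0$ satisfies $\theta_I(p)_-\le C\tau$, by \eqref{eq: close}. These terms and the last terms in \eqref{eq: bound1} and \eqref{eq: bound2} add up to at most $Cd^{1/4}/\sqrt\nu$.

For fixed $a$, the first terms in \eqref{eq: bound2} add up to at most $Cu_a/L^2$, since $2^r>L^4$. We sum the first terms in \eqref{eq: bound1} with the help of \eqref{eq: U}. The layers with $r=0$ give a geometric series. For $k=2$, the others give the convergent series $\sum_r(r+1)^2(2/3)^r$. For $k=1$, they give $\sum_r(r+1)^2$ over $r\le\min(4\log_2L,a-h_a)$. This is the only place where monotonicity incurs a loss. In both cases,
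\begin{equation}\label{eq: total}
\sum_{I\in\cI(d)}\theta_I(p)_-\le\frac{Cd^{1/4}}{\sqrt\nu}+\frac C{L^2}\sum_au_a\min\{\kappa_k,(a-h_a+1)^3\}.
\end{equation}

First, $u_a(a-h_a+1)^3\le C\tau(w_a2^a)^{1/2}$. By the Cauchy--Schwarz inequality, these quantities add up to at most $C\tau\sqrt d$. This gives the first term of the minimum in the theorem. Second, for every $\delta>0$,
$$u_a\le\tau\sqrt{2w_a}+\tau\sqrt{w_a\min(2^a,1/\delta)}+w_a\delta^k .$$
This is clear if $h_a=1$ or $2^{h_a}\le1/\delta$. Otherwise, $2^{(2k+1)h_a}\tau^2\le w_a$ gives $u_a\le w_a2^{-kh_a}\le w_a\delta^k$. Since $\sum_{a<L}\min(2^a,1/\delta)\le CD(\delta)$, we get
$$\sum_au_a\le C\big(\tau\sqrt L+\tau\sqrt{D(\delta)}+\delta^k\big).$$
We insert this in \eqref{eq: total}. The contribution of $\tau\sqrt L$ is absorbed by $Cd^{1/4}/\sqrt\nu$, and the theorem follows. \hfill$\Box$

\bigskip
\noindent\textbf{Proof of Theorem \ref{theo: upper}:} Extend the observations to an infinite i.i.d.\ sequence, and consider the ideal test that ignores the limit $4\nu$ on the two Poisson sizes. The actual test rejects only if the ideal test does. Conditionally on $\hat d$, Theorem \ref{theo: poisson} then gives the statement on the level.

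For the power, we first note that
\begin{equation}\label{eq: monotoneN}
N_k^+(d',\eps)\le CN_k^+(d,\eps)\quad\mbox{for }16\le d'\le2d .
\end{equation}
Indeed, if $d'\le\sqrt d$, then $\eps^2N_k^+(d',\eps)\le2\sqrt d$. Otherwise, $L$, $\kappa_k$ and $\delta_k$ change by bounded factors when $d$ is replaced by $d'$, and \eqref{eq: monotoneN} follows from \eqref{eq: rate}. As $\hat d\le2d$, we may thus assume that $\nu\ge C'N_k^+(\hat d,\eps)$, with $C'$ as large as we wish. In particular $\nu^2\ge\hat d$, and the two tests differ with probability at most $\alpha/4$.

Let $\rho=p([\hat d,\infty))$. For $x\in(0,1)$, let $t$ be the largest integer with $p([t,\infty))>x$. If $\rho>x$, then $X_1,\dots,X_\nu$ are all smaller than $t$, so $\PP(\rho>x)\le(1-x)^\nu$. Hence $\rho\le C/\nu$ with probability at least $1-\alpha/4$.

From now on, $L$, $\kappa_k$, $\delta_k$ and $D$ refer to $\hat d$. Let $f=p1_{[0,\hat d)}$. The contrast $\theta_I(f)$ can be negative only if $I\in\cI(\hat d)$. For such $I$, it equals $\theta_I(p)$, except possibly for the $L$ intervals that end at $\hat d$, where the two differ by at most $\rho$. By normalizing, $\dist(p,\cM_k)\le\|p-g\|_1$ for all $g\in\cK_k$. Theorem \ref{theo: contrasts} therefore gives
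\begin{equation}\label{eq: final}
\dist(p,\cM_k)\le(1+18L)\rho+18\sum_{I\in\cI(\hat d)}\theta_I(p)_- .
\end{equation}
We apply Theorem \ref{theo: poisson} with $\delta=(c'L^2\eps/\kappa_k)^{1/k}$, where $c'\in(0,1)$. Then $\kappa_k\delta^k/L^2=c'\eps$ and $D(\delta)\le(\kappa_k/c')D(\delta_k)$. If $c'$ is small enough and then $C'$ is large enough, acceptance by the ideal test makes the right-hand side of \eqref{eq: final} smaller than $\eps$, which is impossible. The exceptional events have total probability at most $\alpha$. \hfill$\Box$

\bigskip
\noindent\textbf{Proof of Theorem \ref{theo: lower}:} Suppose that a test based on $n$ observations has both error probabilities at most $1/4$. The contrast $\theta_I$ can be defined for any interval $I$ and its neighbours of the same length, and it is still non-negative on $\cK_k$. Its coefficients are at most two in absolute value. So, for a family of contrasts that involve disjoint sets of points,
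\begin{equation}\label{eq: far}
\inf_{g\in\cK_k}\|f-g\|_1\ge\frac12\sum\theta_I(f)_- .
\end{equation}

\medskip
\noindent\emph{The term $\sqrt d/\eps^2$.} We follow \cite{Pan08}. Let $p_0$ be uniform on $[0,d)$ if $k=1$, and let $p_0(j)=2(d-j)_+/(d(d+1))$ if $k=2$. On each of the first $\lfloor d/8\rfloor\ge d/16$ groups of four consecutive integers, add $\pm(32\eps/d)(1,-1,1,-1)$ to $p_0$, with independent uniform signs. Since $p_0\ge1/(2d)$ on these groups, the result is a pmf. Each group contains a contrast that is at most $-64\eps/d$, so this pmf satisfies $H_1$ by \eqref{eq: far}.

The likelihood ratio of the mixture with respect to $p_0^{\otimes n}$ has second moment $\EE(1+\sum_is_ib_i)^n$. Here $i$ runs over the groups, the $s_i$ are independent uniform signs, and $0\le b_i\le C\eps^2/d$. This moment is at most $\prod_i\cosh(nb_i)\le\exp(Cn^2\eps^4/d)$. The existence of the test forces it to be at least two, so $n\ge c\sqrt d/\eps^2$.

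\medskip
\noindent\emph{The second term.} We may assume that $D(\delta_k)\ge C_*\sqrt d\,L^3$ for a large constant $C_*$, since otherwise the first term suffices. Then both $d$ and $1/\delta_k$ are large.

Let $H\le d/32$ be a large integer, chosen below. Let $A\ge1$ be the largest integer with $2^{A+2}H\le d/4$, so that $A\asymp\log(d/H)$. For $\ell=4,8,\dots,2^{A+1}$, split $[\ell H,2\ell H)$ into $H$ cells of length $\ell$. There are $G=AH\le d$ cells in all. The function
$$F(j)=\Big(\frac1{j+H}-\frac1{d+H}\Big)_+$$
is convex and non-increasing, and it vanishes for $j\ge d$. On a cell $J=[t,t+\ell)$, we have $F\asymp(\ell H)^{-1}$ and $|F^{(k)}|\asymp(\ell H)^{-k-1}$.

Let $f_0$ be equal on $J$ to the constant $F(t)$ if $k=1$, and to the chord of $F$ between $t$ and $t+\ell$ if $k=2$. Then $0\le f_0-F\le C\ell^{-1}H^{-k-1}$ on $J$. For $x=(x_J)\in[-1,1]^G$, define
$$f_x=f_0+x_J(F-f_0)\ \mbox{ on each cell }J,\qquad f_x=F\ \mbox{ outside the cells}.$$
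We have $F\le f_x\le CF$, so $\|f_x\|_1\asymp A$. Let $p_x=f_x/\|f_x\|_1$, a pmf supported in $[0,d)$.

If $x\in\{0,1\}^G$, then $f_x\in\cK_k$. Indeed, replacing $F$ by chords on some cells preserves convexity, and replacing it by its left endpoint values preserves monotonicity. Since $f_x$ is affine in $x$, it follows that $p_x\in\cM_k$ for all $x\in[0,1]^G$. For general $x$, let $I$ be the second quarter of the cell $J$. Then $\theta_I(f_x)=x_J\theta_I(F)$ and $\theta_I(F)\ge cH^{-k-1}$. By \eqref{eq: far},
\begin{equation}\label{eq: distx}
\dist(p_x,\cM_k)\ge\frac c{AH^{k+1}}\sum_J(x_J)_- .
\end{equation}

Let $m=\lceil2L\rceil$ and $\zeta\in(0,1]$. Put $x_J=\zeta\xi_J/m^2$, where the $\xi_J$ are i.i.d.\ from $\pi_0$ or from $\pi_1$ of Lemma \ref{lem: priors}. Under $\pi_0$, we always have $p_x\in\cM_k$. Under $\pi_1$, since $G$ is large, at least $c_0G/2$ of the $\xi_J$ equal $-1$ with probability at least $0.99$. On this event, \eqref{eq: distx} gives $\dist(p_x,\cM_k)\ge c_1\zeta H^{-k}L^{-2}$, with $c_1>0$ an absolute constant. We choose
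$$H=\Big\lfloor\min\Big\{\frac d{32},\Big(\frac{c_1}{L^2\eps}\Big)^{1/k}\Big\}\Big\rfloor,\qquad\zeta=\frac{\eps H^kL^2}{c_1}\le1 .$$
Then $H$ is large, the last distance is at least $\eps$, and $AH\asymp D(\delta_k)$.

Now observe independent Poisson counts with means $\mu f_x(j)$, where $\mu=Cn/A$ is such that $\mu\|f_x\|_1\ge200n$ for all $x$. With probability at least $0.99$ there are at least $n$ points. Applying the test to $n$ of them, chosen at random, shows that the two mixtures of the laws of the counts are at total variation distance at least $0.4$.

Both mixtures are products over the cells, and they agree outside the cells. On a cell $J$, let $\Lambda_z$ be the likelihood ratio of $x_J=z$ with respect to $x_J=0$. Under $x_J=0$, we have $\EE\Lambda_z\Lambda_{z'}=\exp(b_Jzz')$, where
$$b_J=\mu\sum_{j\in J}\frac{(F(j)-f_0(j))^2}{f_0(j)}\le\frac{Cn}{AH^{2k+1}} .$$
Let $\Delta_l$ be the difference between the moments of order $l$ of $x_J$ under the two priors. Then $\Delta_l=0$ for $l\le m$, and $|\Delta_l|\le2\zeta^l$ for all $l$. Expanding the exponential, the total variation distance between the two mixtures on $J$ is at most
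$$\frac12\Big(\sum_{l\ge0}\frac{b_J^l\Delta_l^2}{l!}\Big)^{1/2}\le\Big(\sum_{l>m}\Big(\frac{e\,b_J\zeta^2}l\Big)^l\Big)^{1/2}.$$
This is at most $2^{-m}\le d^{-2}$ if $b_J\zeta^2\le m/20$. If that held for every cell, the total distance would be at most $G/d^2\le1/d<0.4$. Hence, for some cell,
$$\frac L{10}\le\frac m{20}<b_J\zeta^2\le\frac{Cn\eps^2L^4}{AH},$$
that is, $n\ge cD(\delta_k)/(\eps^2L^3)$. \hfill$\Box$

\bigskip
\noindent\textbf{Proof of Theorems \ref{theo: convex} and \ref{theo: monotone}:} Theorems \ref{theo: upper} and \ref{theo: lower} give
$$cN_k\le n_k\le CN_k^+\le C\kappa_k^3N_k .$$
It remains to identify the regimes. We have $D(\delta_k)\asymp d$ when $d\delta_k\le1$, which gives the statements for small $\eps$. The quantity $D(\delta_k)$ decreases with $\eps$. For $k=2$ and $\eps=1/(dL^6)$, we have $D(\delta_2)\asymp\sqrt d\,L^3$, which gives the other two cases of Theorem \ref{theo: convex}. For $k=1$ and $\eps\ge d^{-1/2}$, we have $D(\delta_1)\le C\sqrt d/L$, so that $N_1^+\le C\sqrt d/\eps^2$. \hfill$\Box$

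\end{document}
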